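# A Light Proof of Universal Approximation for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The LightSB solver of Korotin, Gushchin and Burnaev models a Schrödinger Bridge (SB) by taking its adjusted potential to be a Gaussian mixture. Its main guarantee is that mixtures with scalar covariances approximate, in Kullback–Leibler (KL) divergence, every SB between compactly supported marginals of finite entropy. The original proof relies on duality for weak optimal transport and on a uniform approximation theorem for mixtures. We give a one-page proof which needs neither. It combines two observations: (a) when the Gaussians are centered at the barycenters of small cubes, Jensen's inequality bounds the normalizing function, and (b) after a small multiple of one fixed mixture is added, dominated convergence handles the remaining error. The proof does not use compactness, so the theorem extends to marginals with finite second moments. We also show that finite entropy of the target is necessary.

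## 1 Introduction

The Schrödinger Bridge between two distributions is determined by its initial law and one function, the adjusted potential $v^*$. Korotin et al. (2024) proposed to model this function by a Gaussian mixture. Their Theorem 3.4 justifies the choice: for **compactly supported** marginals, the KL error can be made arbitrarily small, even with scalar covariances.

The obstacle they identify is that $v^*$ is only measurable, so it need not be a uniform limit of mixtures. Their proof therefore avoids $v^*$. It obtains a continuous, nearly optimal potential from duality for weak optimal transport (OT), modifies its tails, and applies a uniform approximation theorem. It then carries the error through the dual objective and back to the KL divergence.

In this paper, we approximate $v^*$ itself. Our **main contributions** are:

1. We construct mixtures which converge to $v^*$ almost everywhere and whose normalizing functions barely exceed that of $v^*$ (§3.2).
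2. We deduce the universal approximation theorem by one application of dominated convergence. Finite second moments replace compact supports at no extra cost (§3.3).
3. We show that the entropy assumption on the target cannot be removed (§3.3).

The whole proof of the theorem is in Appendix A.1. From transport theory, it uses only the classical description of the SB which defines $v^*$ in the first place.

## 2 Background: Schrödinger Bridges

This section fixes the notation, recalls the form of the solution, and describes the model.

We write $\mathcal P_2(\mathbb R^D)$ for the probability distributions with a finite second moment, $\mathcal N(x|r,S)$ for the Gaussian density, $\|\cdot\|_1$ for the norm of $L^1(\mathbb R^D)$, and $\log_+=\max(\log,0)$. A distribution and its density share a symbol. We say that $p$ has *finite entropy* if it has a density and $\int|\log p|\,dp<\infty$. Throughout, $\epsilon>0$ and $p_0,p_1\in\mathcal P_2(\mathbb R^D)$.

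**Entropic Optimal Transport (EOT).** The EOT plan $\pi^*$ minimizes

$$\int\tfrac12\|x_0-x_1\|^2\,d\pi+\epsilon\,\mathrm{KL}(\pi\Vert p_0\times p_1)\tag{1}$$

over the couplings $\pi$ of $p_0$ and $p_1$.

**Characterization of solutions.** The minimizer of (1) exists and is unique, and there are measurable $a,b:\mathbb R^D\to(0,\infty)$ such that

$$d\pi^*(x_0,x_1)=a(x_0)\,e^{\langle x_0,x_1\rangle/\epsilon}\,b(x_1)\,dp_0(x_0)\,dp_1(x_1).\tag{2}$$

This goes back to Csiszár (1975) and Rüschendorf & Thomsen (1993). The form above is equation (1.3) of Nutz & Wiesel (2022) with the square expanded. It is also the background fact from which LightSB is derived. For compact supports, Appendix B recalls a short proof.

The marginal constraints in (2) read

$$a(x_0)\int e^{\langle x_0,x_1\rangle/\epsilon}b(x_1)\,dp_1(x_1)=1,\qquad b(x_1)\int e^{\langle x_0,x_1\rangle/\epsilon}a(x_0)\,dp_0(x_0)=1,\tag{3}$$

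for $p_0$-a.e. $x_0$ and $p_1$-a.e. $x_1$, respectively.

**Adjusted potentials.** For a measurable $v\ge0$, define its *normalizing function* and its plan by

$$c[v](x_0)=\int e^{\langle x_0,x_1\rangle/\epsilon}v(x_1)\,dx_1,\qquad d\pi[v]=\frac{e^{\langle x_0,x_1\rangle/\epsilon}v(x_1)}{c[v](x_0)}\,dp_0(x_0)\,dx_1.\tag{4}$$

The plan is defined when $0<c[v]<\infty$ holds $p_0$-a.e. If $p_1$ has a density, the *adjusted potential* is $v^*=b\,p_1$. The first identity in (3) says that $a=1/c[v^*]$, so $\pi^*=\pi[v^*]$.

**From plans to processes.** Let $W^\epsilon$ be the law of Brownian motion on $[0,1]$ with variance $\epsilon$ per unit time and initial law $p_0$. Let $W^\epsilon_{|x_0,x_1}$ be its bridge from $x_0$ to $x_1$. The SB $T^*$ minimizes $\mathrm{KL}(T\Vert W^\epsilon)$ among the processes with marginals $p_0,p_1$ at times $0,1$. If $p_1$ has finite entropy, the divergence of a coupling from the endpoint law of $W^\epsilon$ equals (1) divided by $\epsilon$, plus a finite constant. Hence (Léonard, 2014, Prop. 2.3)

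$$T^*=\int W^\epsilon_{|x_0,x_1}\,d\pi^*(x_0,x_1).\tag{5}$$

**The LightSB model.** For finitely many weights $\alpha_k>0$, means $r_k\in\mathbb R^D$ and matrices $S_k\succ0$, put

$$v_\theta=\sum_{k=1}^K\alpha_k\,\mathcal N(\cdot|r_k,\epsilon S_k),\qquad \pi_\theta=\pi[v_\theta],\qquad T_\theta=\int W^\epsilon_{|x_0,x_1}\,d\pi_\theta(x_0,x_1).\tag{6}$$

We call $v_\theta$ a **scalar mixture** if $S_k=\lambda_kI_D$ for every $k$.

## 3 Direct Approximation of the Potential

In §3.1, we find what a good mixture has to satisfy. We construct such mixtures in §3.2 and state the theorem in §3.3.

### 3.1 Splitting the Error

The exponential factors in (4) cancel in the likelihood ratio. Thus, $\pi^*$-almost everywhere,

$$\log\frac{d\pi^*}{d\pi_\theta}(x_0,x_1)=\log\frac{c[v_\theta](x_0)}{c[v^*](x_0)}+\log\frac{v^*(x_1)}{v_\theta(x_1)}.\tag{7}$$

Only **upper** bounds on these two terms are needed. The function $c[v_\theta]$ must not be much larger than $c[v^*]$, and $v_\theta$ must not be much smaller than $v^*$, both on average. Neither requirement calls for uniform convergence.

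### 3.2 Constructing the Mixtures

Cut a large cube into small cubes. Replace the mass of $v^*$ in each small cube by a narrow Gaussian with the same mass and the same barycenter. Since $x_1\mapsto e^{\langle x_0,x_1\rangle/\epsilon}$ is convex, moving mass to its barycenter cannot increase the normalizing function. Spreading it into a Gaussian of covariance $\epsilon\lambda I_D$ then multiplies that function by exactly $e^{\lambda\|x_0\|^2/(2\epsilon)}$.

**Proposition 3.1 (Mixtures with a controlled normalizing function).** *Let $v\ge0$ be locally integrable and not almost everywhere zero, and let $\tau>0$. Then there are scalar mixtures $m_1,m_2,\dots$ such that $m_n\to v$ almost everywhere and*

$$c[m_n](x)\le e^{\tau\|x\|^2}c[v](x)\qquad\text{for all }n\text{ and all }x\in\mathbb R^D.\tag{8}$$

With $v=v^*$, this controls the first term of (7). To control the second, we use $m_n+\tau m_1$ in place of $m_n$. The added term is a lower bound which does not depend on $n$, and it costs only a factor $1+\tau$ in (8).

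**Relation to prior work.** Both devices are known in other settings. Our contribution is to see that together they settle the two terms of (7) with no regularity of $v^*$.

**(a) Barycentric quantization.** Collapsing cells to their barycenters decreases a measure in the convex order. This is a standard tool in quantization and martingale transport; see Jourdain & Pagès (2020) and Massa & Siorpaes (2022, §6.2).

**(b) A small extra component.** Adding a Gaussian of small weight to bound a log-ratio is standard in density approximation. Nguyen (2026, Prop. 3.2 and Thm. 4.2) combines it with almost everywhere convergence and control of $\log_+$, as we do.

### 3.3 Universal Approximation Property

**Theorem 3.2 (Scalar mixtures approximate Schrödinger Bridges).** *Let $p_0,p_1\in\mathcal P_2(\mathbb R^D)$, and let $p_1$ have finite entropy. For every $\delta>0$ there is a scalar mixture $v_\theta$ with*

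$$\mathrm{KL}(T^*\Vert T_\theta)=\mathrm{KL}(\pi^*\Vert\pi_\theta)<\delta.$$

This contains Theorem 3.4 of Korotin et al. (2024). There, both marginals are compactly supported, and both have finite entropy by the standing assumption of their §2. For the target, that assumption is unavoidable.

**Proposition 3.3 (Finite entropy is necessary).** *Let $p_0,p_1\in\mathcal P_2(\mathbb R^D)$. If $\mathrm{KL}(\pi^*\Vert\pi_\theta)<\infty$ for some mixture (6), scalar or not, then $p_1$ has finite entropy.*

Consequently, for marginals with finite second moments, $\inf_\theta\mathrm{KL}(\pi^*\Vert\pi_\theta)$ is $0$ if $p_1$ has finite entropy and $+\infty$ otherwise.

## 4 Related Work

**Approximation through duality.** The original proof (Korotin et al., 2024, Appendix B) is the only earlier proof of the theorem known to us. It uses weak OT duality (Backhoff-Veraguas et al., 2019), the formula for the weak entropic $C$-transform (Mokrov et al., 2024), and uniform approximation by mixtures (Nguyen et al., 2020). Compactness supplies the positive lower bounds on which its estimates of logarithms depend. Dyachenko et al. (2026, Thm. 3.6) also work with the weak dual problem, for neural potentials.

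**Approximation of smooth potentials.** The closest construction to ours is that of Huang (2026, Thm. 2). For Gaussian-mixture marginals, that work discretizes a Gaussian smoothing of the true potential on a regular grid and obtains the rate $O(K^{-1/D}\log^2K)$. The argument uses a smooth positive potential with bounds on its logarithm and log-gradient. It therefore does not cover rough or compactly supported targets.

**Approximation of densities.** If $p_0$ is the point mass at the origin, Theorem 3.2 says that every density with a finite second moment and finite entropy is approximable in KL by Gaussian mixtures. Nguyen (2026) proves this for continuous positive densities and for certain classes with zeros. In that setting the normalizer is a single number, so no analogue of (8) is needed.

**Summary.** Table 1 compares the three arguments for Gaussian-mixture potentials.

| Argument | Marginals | Function approximated | Main tools | Rate in $K$ |
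|---|---|---|---|---|
| Korotin et al. (2024) | Compact supports, finite entropies | Modified near-optimizer of the dual | Weak OT duality, uniform mixture approximation | No |
| Huang (2026) | Gaussian mixtures | True potential, smooth | Growth and gradient bounds, tail estimates | Yes |
| This paper | Finite second moments, $p_1$ of finite entropy | True potential, measurable | Form (2), Jensen's inequality, dominated convergence | No |

*Table 1: Approximation results for Gaussian-mixture potentials.*

## 5 Discussion

**Potential impact.** The expressiveness of LightSB can now be checked from (2) with first-course measure theory. The guarantee also covers unbounded data, including heavy-tailed data of finite variance.

**Limitations.** Like the original theorem, ours gives no bound on the number of components. The mixtures are built from the unknown $v^*$, so the construction is not a training procedure. The bound (8) uses the form of the kernel for the quadratic cost.

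## A Proofs

### A.1 Proof of Universal Approximation

**Proof of Proposition 3.1.** Take bounded cubes $B_1\subset B_2\subset\cdots$ with union $\mathbb R^D$ and $\int_{B_1}v>0$. Fix $n$ and put $f=v\mathbf 1_{B_n}\in L^1$. Gaussians form an approximate identity in $L^1$, so there is $\lambda\in(0,2\epsilon\tau]$ for which $\gamma=\mathcal N(\cdot|0,\epsilon\lambda I_D)$ satisfies $\|f*\gamma-f\|_1<2^{-n}$.

Partition $B_n$ into finitely many cubes $Q_k$ of diameter at most $h$. Discard those on which $v$ has zero integral, and set

$$\alpha_k=\int_{Q_k}v(y)\,dy,\qquad r_k=\frac1{\alpha_k}\int_{Q_k}y\,v(y)\,dy,\qquad m_n=\sum_k\alpha_k\,\gamma(\cdot-r_k).$$

The point $r_k$ lies in the closure of $Q_k$. Therefore

$$\|m_n-f*\gamma\|_1\le\sum_k\int_{Q_k}\|\gamma(\cdot-r_k)-\gamma(\cdot-y)\|_1\,v(y)\,dy\le\|f\|_1\sup_{\|z\|\le h}\|\gamma(\cdot-z)-\gamma\|_1.$$

Choose $h$ so small that the right side is below $2^{-n}$. With these choices made for every $n$, the sum $\sum_n|m_n-v\mathbf 1_{B_n}|$ is integrable, hence finite almost everywhere. So $m_n\to v$ almost everywhere.

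Finally, the Gaussian moment generating function and Jensen's inequality on each $Q_k$ give

$$c[m_n](x)=e^{\lambda\|x\|^2/(2\epsilon)}\sum_k\alpha_ke^{\langle x,r_k\rangle/\epsilon}\le e^{\tau\|x\|^2}\sum_k\int_{Q_k}e^{\langle x,y\rangle/\epsilon}v(y)\,dy\le e^{\tau\|x\|^2}c[v](x).\qquad\square$$

**Proof of Theorem 3.2.**

**Stage 1 (the potential).** Restrict the second integral in (3) to a ball $\{\|x_0\|\le R\}$ of positive $p_0$-mass. This gives a constant $C$ with $b(x_1)\le Ce^{R\|x_1\|/\epsilon}$ for $p_1$-a.e. $x_1$. Hence

$$v^*(x_1)\le Ce^{R\|x_1\|/\epsilon}\,p_1(x_1)\qquad\text{for Lebesgue-a.e. }x_1.\tag{9}$$

In particular, $v^*$ is locally integrable. It is not almost everywhere zero, because $b>0$.

**Stage 2 (the plans).** Choose $\tau>0$ with $\tau\int(1+\|x_0\|^2)\,dp_0\le\delta/2$. Apply Proposition 3.1 to $v^*$ and $\tau$, and consider the scalar mixtures

$$v_n=m_n+\tau m_1.$$

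By (8) and $1+\tau\le e^\tau$, we have $c[v_n](x_0)\le e^{\tau(1+\|x_0\|^2)}c[v^*](x_0)$. Integrating (7) against $\pi^*$ yields

$$\mathrm{KL}(\pi^*\Vert\pi[v_n])\le\frac\delta2+\int\log_+\frac{v^*}{v_n}\,dp_1.\tag{10}$$

The integrand tends to zero almost everywhere, since $v_n\to v^*+\tau m_1>v^*$. Moreover, $v_n\ge\tau m_1$, and $m_1$ is bounded below by any one of its Gaussian terms. Together with (9), this gives

$$\log_+\frac{v^*(x_1)}{v_n(x_1)}\le\log_+\frac{v^*(x_1)}{\tau m_1(x_1)}\le\log_+p_1(x_1)+C'(1+\|x_1\|^2),$$

with $C'$ independent of $n$. The right side is $p_1$-integrable by assumption. By dominated convergence, the integral in (10) is below $\delta/2$ for some $n$. Then $v_\theta=v_n$ satisfies $\mathrm{KL}(\pi^*\Vert\pi_\theta)<\delta$.

**Stage 3 (the processes).** Let $\rho=d\pi^*/d\pi_\theta$. Under $W^\epsilon_{|x_0,x_1}$, the endpoints $(X_0,X_1)$ of the path equal $(x_0,x_1)$. So (5) and (6) give $dT^*/dT_\theta=\rho(X_0,X_1)$, and

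$$\mathrm{KL}(T^*\Vert T_\theta)=\int\log\rho\,d\pi^*=\mathrm{KL}(\pi^*\Vert\pi_\theta).\qquad\square$$

### A.2 Proof of Necessity

**Proof of Proposition 3.3.** As a function of $x_1$, the product $e^{\langle x_0,x_1\rangle/\epsilon}\mathcal N(x_1|r_k,\epsilon S_k)$ is proportional to $\mathcal N(x_1|r_k+S_kx_0,\epsilon S_k)$. Each conditional density $\pi_\theta(\cdot|x_0)$ is therefore a convex combination of Gaussians with covariances $\epsilon S_k$. It is bounded by $M=\max_k\det(2\pi\epsilon S_k)^{-1/2}$, and so is the density $q$ of the second marginal of $\pi_\theta$.

Passing to marginals does not increase KL, so $\mathrm{KL}(p_1\Vert q)<\infty$. Thus $p_1$ has a density, and $\log_+p_1\le\log_+(p_1/q)+\log_+M$ is $p_1$-integrable. For the negative part, let $g=\mathcal N(\cdot|0,I_D)$. Then $\log_+(1/p_1)\le g/p_1+\log(1/g)$ on $\{p_1>0\}$, which is $p_1$-integrable because $p_1\in\mathcal P_2(\mathbb R^D)$. $\square$

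## B The Form of the EOT Plan for Compact Supports

For completeness, we recall a classical fixed-point proof of (2) in the setting of the original theorem.

Let both supports lie in $B=\{\|x\|\le R\}$. The set $\mathcal K$ of $(R/\epsilon)$-Lipschitz functions $\beta:B\to\mathbb R$ with $\beta(0)=0$ is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. For $\beta\in\mathcal K$, define $a$ and $b$ by

$$\frac1{a(x_0)}=\int e^{\langle x_0,x_1\rangle/\epsilon+\beta(x_1)}\,dp_1(x_1),\qquad\frac1{b(x_1)}=\int e^{\langle x_0,x_1\rangle/\epsilon}a(x_0)\,dp_0(x_0).$$

The map $\beta\mapsto\log b-\log b(0)$ is continuous. It sends $\mathcal K$ into itself because $\|x_0\|\le R$. By Schauder's theorem it has a fixed point, at which $b=\kappa e^\beta$ on $B$ for some $\kappa>0$.

Let $\widehat\pi$ be the right side of (2) for these $a,b$. Its marginals are $\kappa p_0$ and $p_1$, so $\kappa=1$ and $\widehat\pi$ is a coupling. The functions $\log a$ and $\log b$ are bounded on $B$. Hence every coupling $\pi$ satisfies

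$$\mathrm{KL}(\pi\Vert\widehat\pi)=\mathrm{KL}(\pi\Vert p_0\times p_1)-\frac1\epsilon\int\langle x_0,x_1\rangle\,d\pi-\int\log a\,dp_0-\int\log b\,dp_1.$$

The right side is (1) divided by $\epsilon$, plus a constant independent of $\pi$. Therefore $\widehat\pi$ is the unique minimizer of (1). $\square$
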